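\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Message-Passing for Distributed Convex Optimisation with State-Dependent Scaling: A Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Message-passing (min-sum) is known to minimise a pairwise separable convex function when a single scaling vector makes the Hessian diagonally dominant everywhere. We ask what happens when the scaling vector may change from point to point. The answer depends on the maximum degree of the graph. As the dominance factor $\lambda$ tends to zero, the degree at which convergence can first fail is $2^{(1+o(1))/\lambda}$. Below this degree, the algorithm converges under every totally asynchronous schedule. Above it, even the synchronous algorithm can fail from suitable initial messages. The convergence result covers objectives which have no common scaling vector, which cannot be split into convex pairwise components, and on which parallel coordinate minimisation oscillates.
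\end{abstract}

\section{Introduction}\label{sec1}

We consider a network of $n$ nodes that seeks the solution of
\begin{align}
\min_{x\in\R^n}F(x), \label{eq:co}
\end{align}
where $F$ is strongly convex and is a sum of terms involving at most two variables each. The method under study is the {\em message-passing} algorithm, also called {\em min-sum}. Our starting point is the convergence theory of Moallemi and Van Roy \cite{Roy1} and of Zhang and Fu \cite{ZF}.

For quadratic objectives, Weiss and Freeman \cite{Weiss} proved convergence under diagonal dominance. This was relaxed to {\em walk-summability} in \cite{Malioutov} and to {\em convex decomposability} in \cite{Roy2}. Both conditions are equivalent to {\em scaled diagonal dominance}, and also to positive definiteness on all finite graph covers \cite{RT}. For non-quadratic objectives, \cite{Roy1} proved convergence for convex pairwise components under scaled diagonal dominance, and \cite{ZF} showed that the given components need not be convex. Convexity on all covers was proposed in \cite{RT} as another possible generalisation. The recent method of \cite{DMS} needs no dominance, but it is a different algorithm, which confines the messages to tree clusters and adds damped Jacobi steps.

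The dominance condition in \cite{Roy1,ZF} asks for {\em one} scaling vector $w$ that works at {\em every} point $x$. A main point of \cite{ZF} is that the algorithm runs without knowing $w$ or any convex splitting. It is then natural to ask whether a common $w$ has to exist at all. Is it enough that every Hessian of $F$ be scaled diagonally dominant, with its own vector $w(x)$? This says that every quadratic approximation of $F$ is walk-summable, so it is the most direct extension of the quadratic theory. For general smooth maps, pointwise spectral conditions of this kind were proposed by LaSalle and do not imply global attraction \cite{CGM}. We know of no earlier treatment of the question for message-passing.

We show that the answer is governed by the maximum degree $\Delta$ of the graph, which plays no role when $w$ is fixed. Let $\lambda$ be the dominance factor. Message-passing converges whenever
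\begin{align*}
\log_2\Delta<\lambda^{-1}-7\lambda^{-1/2},
\end{align*}
and it can fail on a graph with
\begin{align*}
\log_2\Delta\le\lambda^{-1}+4\log_2\lambda^{-1}+27 .
\end{align*}
Thus the critical dominance factor is $(1+o(1))/\log_2\Delta$. We also show that parallel coordinate minimisation has no such threshold: for every $\lambda>0$ it can fail on a triangle. The objective in that example is not convex on a double cover, so our convergence theorem reaches beyond all the conditions listed above.

Section~\ref{sec2} sets up the problem and the algorithm, and Section~\ref{sec3} states the results. Convergence is proved in Section~\ref{sec4}, the counterexamples are built in Section~\ref{sec5}, and Section~\ref{sec6} lists what remains open.

\section{Problem Formulation}\label{sec2}

\subsection{Distributed Convex Optimisation}

Let $G=(V,E)$ be an undirected graph with $V=\{1,\ldots,n\}$. Let $N_i$ be the set of neighbours of $i$, and let $\Delta\ge2$ be an upper bound on the degrees.

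\begin{defn}\label{def:ps}
({\em Pairwise Separation}) A pairwise separation of $F$ over $G$ is a representation
\begin{align}
F(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j) \label{eq:ps}
\end{align}
with twice continuously differentiable terms, where $f_{ji}(x_j,x_i)=f_{ij}(x_i,x_j)$. It is {\em convex} if every term is convex.
\end{defn}

\begin{defn}\label{def:dd}
({\em Pointwise Dominance}) Let $0<\lambda<1$, and suppose that the Hessian $H(x)$ of $F$ has a positive diagonal. We call $F$ {\em pointwise $\lambda$-dominant} if for every $x$ there is a positive vector $w(x)$ such that
\begin{align}
\sum_{j\in N_i}w_j(x)|H_{ij}(x)|\le\lambda w_i(x)H_{ii}(x),\quad i\in V. \label{eq:dd}
\end{align}
\end{defn}

\begin{rem}\label{rem:1}
Constant $w(x)$ gives the condition of \cite{Roy1,ZF}. Pointwise dominance is equivalent to
\begin{align}
\sum_{i\in V}\sum_{j\in N_i}|H_{ij}(x)|v_iv_j\le\lambda\sum_{i\in V}H_{ii}(x)v_i^2 \label{eq:D}
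\end{align}
for all $x$ and all nonnegative $v\in\R^n$. Indeed, (\ref{eq:dd}) implies (\ref{eq:D}) because $2v_iv_j\le v_i^2w_j/w_i+v_j^2w_i/w_j$. Conversely, (\ref{eq:D}) bounds by $\lambda$ the spectral radius of the matrix with zero diagonal and off-diagonal entries $|H_{ij}|/H_{ii}$. Perron vectors of its irreducible blocks then give $w(x)$.
\end{rem}

\begin{assumption}\label{as:1}
The objective $F:\R^n\to\R$ satisfies the following:
\begin{itemize}
\item it is given by a pairwise separation over $G$;
\item $0<\ell\le H_{ii}(x)\le L<\infty$ for all $i$ and $x$;
\item it is pointwise $\lambda$-dominant.
\end{itemize}
\end{assumption}

The second item says that the conditioning value $M$ of \cite{ZF} is finite. Its size is not restricted. By (\ref{eq:D}), $|H_{ij}|\le L$ and the eigenvalues of $H$ lie in $[(1-\lambda)\ell,2L]$. Hence (\ref{eq:co}) has a unique solution $x^\star$.

\subsection{Message-Passing Algorithm}

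At time $t\ge0$, node $i$ holds the message that its neighbour $u$ produced at an integer time $\tau_{ui}(t)\le t$. It computes
\begin{align}
J_{i\to j}^{(t+1)}(x_j)=\min_{y}\Big\{&f_i(y)+f_{ji}(x_j,y)\nonumber\\
&+\sum_{u\in N_i\setminus j}J_{u\to i}^{(\tau_{ui}(t))}(y)\Big\} \label{eq:mp}
\end{align}
for each $j\in N_i$, together with an estimate
\begin{align}
x_i^{(t+1)}\in\arg\min_y\Big\{f_i(y)+\sum_{u\in N_i}J_{u\to i}^{(\tau_{ui}(t))}(y)\Big\}. \label{eq:est}
\end{align}
Additive normalising constants do not affect the estimates and are omitted. The {\em synchronous} algorithm has $\tau_{ui}(t)=t$. Messages with a time index $t\le0$ are initial data.

\begin{assumption}\label{as:2}
The schedule is totally asynchronous \cite{BT}, i.e., $\tau_{ui}(t)\to\infty$ as $t\to\infty$. Every initial message from $i$ to $j$ has the form
\begin{align}
x_j\mapsto\min_{y\in Y}\{c(y)+f_{ji}(x_j,y)\}, \label{eq:init}
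\end{align}
where the finite nonempty set $Y\subset\R$ and the function $c:Y\to\R$ may differ from message to message.
\end{assumption}

\begin{rem}\label{rem:2}
We call (\ref{eq:init}) a {\em $k$-point} message if $|Y|=k$. One-point messages give the usual initialisation $f_{ji}(x_j,x_i^{(0)})$ of \cite{Roy1,ZF}. Only finitely many initial messages are ever used, since each $\tau_{ui}$ is bounded below.
\end{rem}

{\bf Notation}: We write $\partial_i$ for $\partial/\partial x_i$. The symbol $\partial_iF(r;z)$ denotes $\partial_iF$ at the point obtained from $z$ by replacing $z_i$ with $r$. The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector.

\section{Main Results}\label{sec3}

\subsection{Convergence below the Threshold}

\begin{thm}\label{thm:1}
Suppose that Assumptions~\ref{as:1}-\ref{as:2} hold and that
\begin{align}
\log_2\Delta<\frac1\lambda-\frac7{\sqrt\lambda}. \label{eq:thr}
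\end{align}
Then the following properties hold.
\begin{itemize}
\item[P1:] All the minima in (\ref{eq:mp}) and (\ref{eq:est}) are attained.
\item[P2:] $x^{(t)}\to x^\star$, whichever minimisers are chosen in (\ref{eq:est}).
\item[P3:] The synchronous algorithm satisfies
\begin{align*}
\limsup_{t\to\infty}\|x^{(t)}-x^\star\|^{1/t}\le\lambda .
\end{align*}
\end{itemize}
\end{thm}

Condition (\ref{eq:thr}) involves neither $n$ nor $L/\ell$.

\subsection{Failure above the Threshold}

\begin{thm}\label{thm:2}
Let $0<\lambda<1$. There exist $a>0$ and a $C^\infty$ objective satisfying Assumption~\ref{as:1}, on a complete graph with $n\le2^{27}\lambda^{-4}2^{1/\lambda}$ nodes, such that
\begin{align}
|x_i^{(t)}-x_i^\star|>a\quad\text{for all }i\in V,\ t\ge1, \label{eq:fail}
\end{align}
for every choice of minimisers, in each of two runs:
\begin{itemize}
\item[(a)] a synchronous run with two-point initial messages;
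\item[(b)] a run with one-point initial messages in which every link has a constant delay $t-\tau_{ui}(t)\in\{0,1\}$.
\end{itemize}
With the larger bound $n\le2^{31}\lambda^{-4}4^{1/\lambda}$, the same holds for
\begin{itemize}
\item[(c)] a synchronous run with one-point initial messages.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:3}
Let $\Delta^\star(\lambda)$ be the least $\Delta$ for which convergence can fail under Assumptions~\ref{as:1}-\ref{as:2}. The two theorems give
\begin{align*}
\lim_{\lambda\to0}\lambda\log_2\Delta^\star(\lambda)=1 .
\end{align*}
The limit is the same if we admit only the synchronous schedule, or only one-point initial messages. If both restrictions are imposed together, our bounds determine the exponent only up to a factor of two.
\end{rem}

\subsection{Comparison with Coordinate Minimisation}

Parallel coordinate minimisation (the nonlinear Jacobi method) defines $x_i^{(t+1)}$ by $\partial_iF(x_i^{(t+1)};x^{(t)})=0$. It is a contraction when $w$ is fixed. Under pointwise dominance it behaves quite differently from message-passing.

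\begin{thm}\label{thm:3}
For every $0<\lambda<1$ there is a $C^\infty$ objective on the triangle, satisfying Assumption~\ref{as:1}, on which parallel coordinate minimisation oscillates for ever from some starting point. This objective has no convex pairwise separation. It also does not satisfy (\ref{eq:dd}) with a constant $w$, for any factor below one.
\end{thm}

For $\lambda\le1/51$, message-passing minimises this objective by Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:1}}\label{sec4}

Like \cite{Weiss,Roy1,ZF}, we work on the computation tree. In those papers the tree objective inherits diagonal dominance from $F$. That step is not available here, because different copies of a node take different values and call for different scaling vectors. We use two other tools. The first averages (\ref{eq:D}) over a random point of a box, and shows that the total force pointing into the box is large. The second truncates a minimiser on the tree, as in maximum principles for variational problems, and shows that this force is small if the faces of the box are attained.

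Throughout this section, Assumptions~\ref{as:1}-\ref{as:2} and (\ref{eq:thr}) hold, and we translate the variables so that $x^\star=0$. The letter $C$ denotes constants that depend only on $n,\Delta,\lambda,\ell,L$. Put
\begin{gather*}
\beta=\sqrt\lambda,\quad\theta=\lambda(1+2\beta),\quad\kappa=\frac{\lambda(1+\beta)}{\theta},\\
\delta=\Big(\frac{\beta+\theta}{2\beta}\Big)^{1/\theta},\quad\zeta=\Delta\delta^{1-\beta}.
\end{gather*}
Condition (\ref{eq:thr}) forces $\beta<1/7$. Hence $\theta/\beta\le9\beta/7<1$ and $\log_2(1+\theta/\beta)\le2\beta$, so that
\begin{align*}
(1-\beta)\log_2\frac1\delta\ge\frac{(1-\beta)(1-2\beta)}{\beta^2(1+2\beta)}\ge\frac{1-5\beta}{\beta^2}.
\end{align*}
With (\ref{eq:thr}), this gives $\zeta<2^{-2/\beta}$. Now $(1-\kappa)^{-1}=2+1/\beta$, and $128(2+u)\le4^u$ for $u\ge7$. Therefore
\begin{align}
128\,\zeta\le1-\kappa,\qquad\delta\le\Delta\delta\le\zeta\le1/2 . \label{eq:par}
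\end{align}

\subsection{Averaging over a Box}

Consider a box $B=\prod_i[\bar x_i-b_i,\bar x_i+b_i]$ with $b_i\ge0$, and let
\begin{align*}
\Phi(\xi)=F(\bar x_1+b_1\xi_1,\ldots,\bar x_n+b_n\xi_n),\quad\xi\in[-1,1]^n.
\end{align*}
The Hessian of $\Phi$ satisfies (\ref{eq:D}), and $\partial_i^2\Phi\ge\ell b_i^2$. Define
\begin{align*}
m_i(r)&=\min_{\|z\|_\infty\le1-\delta}\sgn(r)\,\partial_i\Phi(r;z),\\
\Omega_i(\rho)&=\max_{\|z\|_\infty\le\rho}|\partial_i\Phi(0;z)|,\qquad\Omega=\sum_i\Omega_i .
\end{align*}
Thus $m_i(r)$ is the least inward force on node $i$ at position $r$ when its neighbours stay away from the faces. By convexity, $\Omega_i(\rho)$ bounds the outward force:
\begin{align}
\sgn(r)\,\partial_i\Phi(r;z)\ge-\Omega_i(\rho)\quad\text{if }\|z\|_\infty\le\rho. \label{eq:out}
\end{align}
Let $S(r)=\min\{1,((1-|r|)/\delta)^\beta\}$. From now on, $\rho$ is a random level in $[1-\delta,1]$ with $\Pr(\rho\ge r)=S(r)$ for $0\le r\le1$. The total inward force is measured by
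\begin{align*}
\Gamma=\sum_i\int_{-1}^1S(r)m_i(r)_+\,dr=\Ex\sum_i\int_{-\rho}^{\rho}m_i(r)_+\,dr.
\end{align*}

\begin{lem}\label{lem:1}
For every box $B$,
\begin{align}
\ell\|b\|^2\le\frac{8\Gamma}{1-\kappa},\qquad\Ex\,\Omega(\rho)\le\frac{8\Gamma}{1-\kappa}. \label{eq:avg}
\end{align}
\end{lem}

\begin{IEEEproof}
Define a continuous even function on $[-1,1]$ by
\begin{align*}
\alpha(r)=\begin{cases}\frac12(1-|r|)^{-\theta},&|r|\le1-\delta,\\[1mm]
\frac{\beta}{\beta+\theta}S(r),&|r|\ge1-\delta,\end{cases}
\end{align*}
and put $\mu(r)=\theta\alpha(r)/(1-|r|)$. Note that $S/2\le\alpha\le S$. We have $\mu=\alpha'$ on $(0,1-\delta)$ and $\mu=-(\theta/\beta)\alpha'$ on $(1-\delta,1)$. Hence $\int_0^1\mu=1/2$, and $\mu$ is a probability density on $[-1,1]$.

Let $Z_1,\ldots,Z_n$ be independent with density $\mu$. Then $\Pr(Z_1>s)$ equals $\alpha(s)$ on $[\delta-1,0]$, is at most $1/2$ on $[0,1-\delta]$, and equals $(\theta/\beta)\alpha(s)$ on $[1-\delta,1]$. It is therefore at most $\alpha(s)$ for all $s\ge\delta-1$. For $g\in C^1[-1,1]$,
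\begin{align*}
\Ex g(Z_1)-g(z)={}&\int_z^1g'(s)\Pr(Z_1>s)\,ds\\
&-\int_{-1}^zg'(s)\Pr(Z_1<s)\,ds.
\end{align*}
By the symmetry of $\mu$, it follows for $|z|\le1-\delta$ that
\begin{align}
|\Ex g(Z_1)-g(z)|\le\int_{-1}^1|g'(s)|\alpha(s)\,ds. \label{eq:tv}
\end{align}

For $j\in N_i$, the derivative $\partial_i\partial_j\Phi$ depends only on $(\xi_i,\xi_j)$. Let $h_i(r,s)$ be the sum over $j\in N_i$ of its absolute values at $(\xi_i,\xi_j)=(r,s)$. Put $P_i(r)=\Ex\,\partial_i\Phi(r;Z)$, which is nondecreasing in $r$, and
\begin{align*}
I&=\sum_i\int_{-1}^1\!\int_{-1}^1h_i(r,s)\alpha(r)\alpha(s)\,dr\,ds,\\
Q&=\sum_i\int_0^1\alpha(r)\,[P_i(r)-P_i(-r)]\,dr.
\end{align*}
Apply (\ref{eq:D}) to $\Phi$ at the point $Z$, with $v_i=1-|Z_i|$. Taking expectations and integrating by parts, we get
\begin{align*}
\theta^2I&\le\lambda\theta\sum_i\int_{-1}^1(1-|r|)\alpha(r)P_i'(r)\,dr\\
&=-\lambda\theta\sum_i\int_0^1\big((1-r)\alpha\big)'\,[P_i(r)-P_i(-r)]\,dr.
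\end{align*}
On the two pieces of $[0,1]$, the function $-((1-r)\alpha)'$ equals $(1-\theta)\alpha$ and $(1+\beta)\alpha$, respectively. Hence $I\le\kappa Q$.

Next, $\partial_i\Phi(r;z)$ is a sum of functions of the single variables $z_j$, $j\in N_i$, for fixed $r$. Applying (\ref{eq:tv}) to each of them gives
\begin{align*}
\sgn(r)P_i(r)\le m_i(r)+\int_{-1}^1h_i(r,s)\alpha(s)\,ds.
\end{align*}
Multiply by $\alpha(r)$, integrate over $[-1,1]$ and sum over $i$. This yields $Q\le\Gamma+I$, and therefore
\begin{align}
Q\le\frac{\Gamma}{1-\kappa},\qquad I\le\frac{\kappa\Gamma}{1-\kappa}. \label{eq:QI}
\end{align}
We have $P_i(r)-P_i(-r)\ge2r\ell b_i^2$ for $r\ge0$, and $\alpha\ge1/2$ on $[-\frac12,\frac12]$. Thus $Q\ge\ell\|b\|^2/8$, which proves the first claim.

For the second claim, let $\|z\|_\infty\le\rho$, and choose $\sigma=\pm1$ with $\sigma\partial_i\Phi(0;z)\ge0$. Whenever $\sigma r>0$,
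\begin{align*}
|\partial_i\Phi(0;z)|\le\sigma\partial_i\Phi(r;z)\le m_i(r)+\int_{-\rho}^{\rho}h_i(r,s)\,ds,
\end{align*}
where we used $\rho\ge1-\delta$. Averaging over $0<\sigma r\le1/2$ gives
\begin{align*}
\Omega_i(\rho)\le2\int_{-1/2}^{1/2}\Big(m_i(r)_++\int_{-\rho}^{\rho}h_i(r,s)\,ds\Big)dr.
\end{align*}
Taking the expectation over $\rho$ inserts the weight $S(s)\le2\alpha(s)$ in the inner integral. Also, $S(r)=1\le2\alpha(r)$ for $|r|\le1/2$. Hence $\Ex\,\Omega(\rho)\le2\Gamma+8I$, and (\ref{eq:QI}) finishes the proof.
\end{IEEEproof}

\subsection{Truncation on the Unwrapped Tree}

The {\em unwrapped tree} at $i\in V$ has one node for each non-backtracking walk in $G$ that starts at $i$. Two walks are adjacent if one extends the other by a step. A walk is called a {\em copy} of its endpoint. Every copy of $j$ has exactly one neighbouring copy of each $u\in N_j$. Nodes and edges of the tree inherit the terms of (\ref{eq:ps}). For a finite set $\bU$ of tree nodes, let
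\begin{align*}
\bF_{\bU}(x)=\sum_{v\in\bU}f_v(x_v)+\sum_{\{v,v'\}\cap\bU\ne\emptyset}f_{vv'}(x_v,x_{v'}),
\end{align*}
where the second sum is over tree edges. This function also depends on the values on the outer boundary $\partial\bU$. If $v\in\bU$ is a copy of $j$, then
\begin{align}
\frac{\partial}{\partial x_v}\bF_{\bU}(x)=\partial_jF(x_v;z), \label{eq:loc}
\end{align}
where $z_u$, $u\in N_j$, are the values at the neighbours of $v$.

\begin{defn}\label{def:min}
Let $\bU$ be the ball of radius $T\ge0$ about a tree node, called the centre. A {\em $(T,R)$-minimiser} is an assignment of values in $[-R,R]$ to $\bU\cup\partial\bU$ that minimises $\bF_{\bU}$ among all such assignments with the same values on $\partial\bU$.
\end{defn}

The $(T,R)$-minimisers with a given centre form a nonempty compact set. By restriction, a node at distance $d$ from the centre is itself the centre of a $(T',R)$-minimiser whenever $d+T'\le T$.

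\begin{lem}\label{lem:2}
Let $B\subset[-R,R]^n$ be a box as above, let $T\ge1$ and let $\epsilon>0$. Suppose that for each $i\in V$ and $\sigma=\pm1$ there is a $(T,R)$-minimiser, centred at a copy of $i$, such that
\begin{itemize}
\item every value lies in the corresponding side of $B$;
\item the central value is within $\epsilon R$ of $\bar x_i+\sigma b_i$.
\end{itemize}
Then $\|b\|^2\le C(\epsilon+2^{-T})R^2$.
\end{lem}

\begin{IEEEproof}
We use the coordinates $\xi$, with $\xi_j=0$ if $b_j=0$. Note that $|\partial_j\Phi|\le Cb_jR\le CR^2$. Set $\rho_k=1-\delta^k$ for $1\le k\le T$, set $\rho_{T+1}=1$, and write $\hat\rho_k=\max\{\rho,\rho_k\}$. Let $n_{ij}(k)$ be the number of non-backtracking walks from $i$ to $j$ of length at most $k$. We claim that, for every $i$, $\sigma$ and every value of $\rho$,
\begin{align}
\int_0^\rho m_i(\sigma r)_+\,dr\le{}&\sum_{k=1}^T\delta^k\sum_jn_{ij}(k)\Omega_j(\hat\rho_{k+1})\nonumber\\
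&+C\epsilon R^2. \label{eq:clip}
\end{align}
This is immediate if $b_i\le\epsilon R$. Otherwise, the given minimiser has central value $\sigma r_0$ with $r_0>0$ and $b_i(1-r_0)\le\epsilon R$.

Modify this minimiser in stages $k=T,T-1,\ldots,1$. In stage $k$, visit the nodes within distance $k$ of the centre one at a time. Move the centre to the nearest point of $[-\hat\rho_k,\hat\rho_k]$, and move each of the other nodes to the nearest point of $[-\rho_k,\rho_k]$.

Each move in stage $k$ is towards zero and has length at most $\delta^k$. The neighbours of the moving node have modulus at most $\hat\rho_{k+1}$. By (\ref{eq:out}) and (\ref{eq:loc}), moving a copy of $j$ increases the objective by at most $\delta^k\Omega_j(\hat\rho_{k+1})$. The total increase is thus at most the double sum in (\ref{eq:clip}).

After stage 1, the centre is at $\sigma r_1$ with $r_1=\min\{\rho,r_0\}$, and its neighbours have modulus at most $1-\delta$. The function $m_i(\sigma r)$ is nondecreasing in $r>0$. Move the centre inwards across the part of $(0,r_1)$ on which this function is positive. This lowers the objective by at least $\int_0^{r_1}m_i(\sigma r)_+\,dr$.

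The boundary values have not changed and no value has left $B$. By minimality, the decrease cannot exceed the increase. Since $\int_{r_0}^1m_i(\sigma r)_+\,dr\le C\epsilon R^2$, claim (\ref{eq:clip}) follows.

Reversing walks shows that $\sum_in_{ij}(k)\le2\Delta^k$. Summing (\ref{eq:clip}) over $i$ and $\sigma$ and taking expectations, we obtain
\begin{align*}
\Gamma\le C\epsilon R^2+4\sum_{k=1}^T(\Delta\delta)^k\,\Ex\,\Omega(\hat\rho_{k+1}).
\end{align*}
The term $k=T$ is at most $C2^{-T}R^2$. For $k<T$, since $\Omega$ is nonnegative and nondecreasing,
\begin{align*}
\Ex\,\Omega(\hat\rho_{k+1})&\le\Ex[\Omega(\rho)\mid\rho\ge\rho_{k+1}]\\
&\le\frac{\Ex\,\Omega(\rho)}{S(\rho_{k+1})}=\delta^{-k\beta}\,\Ex\,\Omega(\rho).
\end{align*}
By (\ref{eq:par}) and (\ref{eq:avg}), the terms with $k<T$ contribute at most
\begin{align*}
4\sum_{k\ge1}\zeta^k\,\frac{8\Gamma}{1-\kappa}\le\frac{64\zeta}{1-\kappa}\Gamma\le\frac\Gamma2 .
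\end{align*}
Hence $\Gamma\le C(\epsilon+2^{-T})R^2$. The first inequality in (\ref{eq:avg}) completes the proof.
\end{IEEEproof}

\subsection{Convergence Analysis}

\begin{lem}\label{lem:3}
For every $\eta>0$ there is a $T$ such that, for all $R>0$, the central value of every $(T,R)$-minimiser has modulus at most $\eta R$.
\end{lem}

\begin{IEEEproof}
Let $B(T)$ be the box whose $i$-th side is the convex hull of the central values of all $(T,R)$-minimisers centred at a copy of $i$. These boxes decrease with $T$, and their side lengths sum to at most $2nR$.

Fix $0<\epsilon<1$ and $T_0\ge1$ with $2^{-T_0}\le\epsilon$. By the pigeonhole principle, there is an integer $0\le k\le2n/\epsilon$ such that the corresponding endpoints of
\begin{align*}
B=B(k(T_0+1)),\qquad B'=B((k+1)(T_0+1))
\end{align*}
differ by at most $\epsilon R$. Each endpoint of $B'$ is the central value of a $((k+1)(T_0+1),R)$-minimiser. In that minimiser, all values within distance $T_0+1$ of the centre lie in the sides of $B$. Lemma~\ref{lem:2}, with $T=T_0$, gives $\|b\|\le C\sqrt\epsilon R$ for the half-widths of $B$.

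It remains to locate the midpoint $\bar x$ of $B$. By (\ref{eq:loc}), each of these central values minimises a convex function of one variable over $[-R,R]$. So for each $i$ there is a point $z\in B$ with $z_i\partial_iF(z)\le0$, which gives $\bar x_i\partial_iF(\bar x)\le CR\|b\|$. Strong convexity then yields
\begin{align*}
(1-\lambda)\ell\|\bar x\|^2\le\sum_i\bar x_i\partial_iF(\bar x)\le C\sqrt\epsilon R^2 .
\end{align*}
Thus every point of $B$ has norm at most $C\epsilon^{1/4}R$. Take $\epsilon$ small and $T=\lceil2n/\epsilon\rceil(T_0+1)$.
\end{IEEEproof}

To use Lemma~\ref{lem:3}, we need a bound $R$ that does not grow with time. For the rest of this section we normalise the separation. Replace $f_i(x_i)$ with $F(x_ie_i)-F(0)$, where $e_i$ is the $i$-th unit vector, and replace $f_{ij}(x_i,x_j)$ with
\begin{align*}
f_{ij}(x_i,x_j)-f_{ij}(x_i,0)-f_{ij}(0,x_j)+f_{ij}(0,0).
\end{align*}
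This changes $\bF_{\bU}$ only by a constant and by functions of single boundary values. It leaves the $(T,R)$-minimisers unchanged. After adjusting the costs $c$ in (\ref{eq:init}), it also leaves the estimates unchanged. We now have $\bF_{\bU}(0)=0$ and
\begin{align}
|f_{ij}(x_i,x_j)|\le L|x_i||x_j| . \label{eq:bil}
\end{align}

\begin{lem}\label{lem:4}
There is $c_0>0$ with the following property. For every finite connected $\bU$ and all values on $\partial\bU$, the function $\bF_{\bU}$ attains its minimum over $x_{\bU}\in\R^{\bU}$, and every minimiser satisfies
\begin{align}
\|x_{\bU}\|\le\frac L{c_0}\sum_{v\in\partial\bU}|x_v| . \label{eq:apr}
\end{align}
\end{lem}

\begin{IEEEproof}
First let $x$ vanish outside $\bU$, and fix $R>\|x\|_\infty$. For each large $T$, take a $(T,R)$-minimiser $y^T$ centred at a fixed node of $\bU$. By Lemma~\ref{lem:3}, $y^T\to0$ on $\bU\cup\partial\bU$ as $T\to\infty$. Minimality gives $\bF_{\bU}(x_{\bU},y^T_{\partial\bU})\ge\bF_{\bU}(y^T)$. In the limit, $\bF_{\bU}(x)\ge0$.

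For small $c_0>0$, the function $F-c_0\|\cdot\|^2$ is also minimised at $0$. It satisfies Assumption~\ref{as:1} with the factor $\lambda/(1-2c_0/\ell)$, for which the strict inequality (\ref{eq:thr}) still holds. Applying the previous paragraph to this function gives $\bF_{\bU}(x)\ge c_0\|x_{\bU}\|^2$ when the boundary values are zero.

Each node of $\partial\bU$ has exactly one neighbour in $\bU$. For general boundary values, (\ref{eq:bil}) therefore gives
\begin{align*}
\bF_{\bU}(x)\ge c_0\|x_{\bU}\|^2-L\|x_{\bU}\|\sum_{v\in\partial\bU}|x_v| .
\end{align*}
Since $\bF_{\bU}$ vanishes at $x_{\bU}=0$, both assertions follow.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:1}.

\begin{IEEEproof}
The computation tree of $x_r^{(t)}$ is the following finite part of the unwrapped tree at $r$. The root has the time stamp $t$. A copy of $i$ with stamp $t'\ge1$ is {\em free}, and its child that is a copy of $u$ gets the stamp $\tau_{ui}(t'-1)<t'$. A node with stamp at most $0$ is a {\em boundary} node and is not expanded.

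Let $\bU$ be the set of free nodes. Expanding (\ref{eq:mp}) and (\ref{eq:init}) shows that (\ref{eq:est}) selects the root value of a minimiser of
\begin{align}
\bF_{\bU}(x)+\sum_{v\in\partial\bU}c_v(x_v), \label{eq:tree}
\end{align}
where each boundary value ranges over its finite set $Y_v$. A message has the same representation, with the receiving node as an extra boundary node. Lemma~\ref{lem:4} therefore gives P1.

For each $T$ there is $t_T\ge1$ such that a node with stamp at least $t_T$ has no boundary descendant within distance $T$. This follows by induction on $T$, because $\tau_{ui}(t)\to\infty$. Stamps increase towards the root, so such a node is at distance greater than $T$ from every boundary node.

Take $T$ from Lemma~\ref{lem:3} for $\eta=\frac12\min\{1,c_0/L\}$, and let $t\ge t_T$. Let $x$ minimise (\ref{eq:tree}), and put $R=\|x\|_\infty$. Let $R_0$ bound the moduli of the elements of all the initial sets $Y$, and suppose that $R>R_0$. A node with stamp at least $t_T$ is the centre of a $(T,R)$-minimiser, so its value has modulus at most $\eta R$. The remaining free nodes form subtrees. The boundary of each subtree consists of one node with stamp at least $t_T$ and at most $\Delta^{t_T}$ nodes of $\partial\bU$. Applying (\ref{eq:apr}) to these subtrees, we get
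\begin{align*}
R\le\frac R2+\frac L{c_0}\Delta^{t_T}R_0 .
\end{align*}
So $R$ has a bound that is independent of $t$ and of the minimiser. Now apply Lemma~\ref{lem:3} with arbitrary $\eta$. It shows that the value at a node tends to zero, uniformly over all these trees, as its stamp tends to infinity. This proves P2.

For P3, let $\lambda<\lambda'<1$ and $w=w(0)$. By continuity, (\ref{eq:dd}) holds with $\lambda'$ and this fixed $w$ on some cube $[-\epsilon,\epsilon]^n$. Choose $t_0\ge1$ so that all nodes with stamp at least $t_0$ have values in $[-\epsilon,\epsilon]$. In the synchronous tree, adjacent stamps differ by one. Consider a copy of $i$ with stamp greater than $t_0$. Let $z\in\R^n$ contain its value and those of its neighbours, with zeros elsewhere. Then $\partial_iF(z)=0=\partial_iF(0)$, and the mean value theorem gives
\begin{align*}
\frac{|z_i|}{w_i}\le\lambda'\max_{j\in N_i}\frac{|z_j|}{w_j}.
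\end{align*}
Starting at the root, we can iterate this bound $t-t_0$ times. Thus $x_r^{(t)}=O((\lambda')^t)$. Letting $\lambda'\downarrow\lambda$ proves P3.
\end{IEEEproof}

\begin{rem}\label{rem:4}
The proof shows where the threshold comes from. Truncation overcomes the branching of the tree only if $\delta$ is roughly $1/\Delta$ or smaller. On $[0,1-\delta]$, the function $\alpha$ is the distribution function of $Z_1$, so it can grow only from $1/2$ to $1$. Since $\theta\approx\lambda$, the two requirements meet at $\Delta^\lambda\approx2$.
\end{rem}

\section{Proofs of Theorems~\ref{thm:2} and \ref{thm:3}}\label{sec5}

\subsection{Extension from a Cube}

The examples are first defined on a cube and then extended to $\R^n$.

\begin{lem}\label{lem:5}
Let $0<a<a'$. Let $F_0$ be an even sum of smooth edge terms on $[-a',a']^n$, whose Hessian has a positive diagonal and satisfies (\ref{eq:D}). Then there are smooth functions $\chi$ and $W$ such that
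\begin{align}
F(x)=F_0(\chi(x_1),\ldots,\chi(x_n))+\sum_iW(x_i) \label{eq:ext}
\end{align}
satisfies Assumption~\ref{as:1} with $x^\star=0$. Here $\chi:\R\to[-a',a']$ is odd, nondecreasing and equal to the identity on $[-a,a]$. The function $W$ is even, vanishes on $[-a,a]$ and grows quadratically.
\end{lem}

\begin{IEEEproof}
Fix $a''\in(a,a')$. Choose such a $\chi$ that is the identity on $[-a'',a'']$ and is constant on $[a',\infty)$. Choose $W$ even, convex and zero on $[-a,a]$, with
\begin{align*}
W''(r)=1+\sup|\chi''|\max_i\sup|\partial_iF_0|\quad\text{for }|r|\ge a''.
\end{align*}
The Hessian of $F$ is $XH_0X+\mathrm{diag}(d_i)$, where $H_0$ is the Hessian of $F_0$, $X=\mathrm{diag}(\chi'(x_i))$ and $d_i=\chi''(x_i)\partial_iF_0+W''(x_i)\ge0$. It is bounded and satisfies (\ref{eq:D}). For each $i$, either $\chi'(x_i)=1$ or $d_i\ge1$, so the diagonal is bounded away from zero. Since $F$ is even, $x^\star=0$.
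\end{IEEEproof}

The edge terms of (\ref{eq:ext}) are bounded, so all the minima in (\ref{eq:mp})-(\ref{eq:est}) are attained. The estimates are again root values of minimisers of (\ref{eq:tree}).

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{IEEEproof}
Put
\begin{align*}
\nu=\frac\lambda{1+\lambda},\quad\eta=\frac\lambda{10},\quad N=2^{3+1/\lambda},\quad\epsilon=\frac1{8N}.
\end{align*}
Let $n$ be the least power of two with $n\ge72/(\eta^4\epsilon)$. Then $n\le2^{27}\lambda^{-4}2^{1/\lambda}$.

{\em Step 1: The objective.} Let the even function $\phi$ and the odd function $\psi$ solve
\begin{align}
\psi'=1+\sqrt{1+(\phi')^2},\qquad\phi''=-\frac{(\psi')^2}{\nu\phi}, \label{eq:ode}
\end{align}
with $\phi(0)=1$ and $\phi'(0)=\psi(0)=0$. Then $\psi'\ge1+|\phi'|$ and $|\psi''|\le|\phi''|$. Both $\psi(r)$ and $\psi''(r)$ have the sign of $r$. Differentiation shows that
\begin{align}
\ln\psi'+\frac1{\psi'}+\frac{\ln\phi}{\nu}=\ln2+\frac12 . \label{eq:int}
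\end{align}
For $r\ge0$, the sum $\phi+\psi$ increases from $1$, while $(\phi-\psi)'\le-2$. As long as $\phi\ge\psi$, we therefore have $\phi\ge1/2$, and (\ref{eq:int}) gives $\psi'\le N$. So the solution exists until $\phi-\psi$ reaches zero. Choose $0<a<a'$ at which $\phi-\psi$ equals $2\epsilon$ and $\epsilon$, respectively. On $[-a',a']$,
\begin{align}
\tfrac12\le\phi\le1,\qquad\phi-|\psi|\ge\epsilon,\qquad\psi'\le N. \label{eq:bds}
\end{align}
Given signs $s_{ij}=s_{ji}=\pm1$, define
\begin{align}
F_0(x)=-\frac1n\sum_{i<j}\big[\phi(x_i)\phi(x_j)+s_{ij}\psi(x_i)\psi(x_j)\big]. \label{eq:F0}
\end{align}

Write $\phi_i=\phi(x_i)$, and similarly for the other functions. The Hessian of $F_0$ has $H_{ii}=|\phi_i''|D_i$, where
\begin{align*}
D_i=\frac1n\sum_{j\ne i}(\phi_j-p_is_{ij}\psi_j)\ge\frac\epsilon2,\quad p_i=\frac{\psi_i''}{|\phi_i''|}\in[-1,1].
\end{align*}
Also, $|H_{ij}|=(\psi_i'\psi_j'+s_{ij}\phi_i'\phi_j')/n$ for $i\ne j$. For $v\ge0$, put $y_i=v_i\psi_i'$ and $z_i=v_i\phi_i'$, so that $|z_i|\le y_i$. The left side of (\ref{eq:D}) is
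\begin{align*}
\Lambda=\frac1n\sum_{i\ne j}(y_iy_j+s_{ij}z_iz_j).
\end{align*}
By (\ref{eq:ode}), $K:=\nu\sum_iH_{ii}v_i^2=\sum_iy_i^2D_i/\phi_i$. Thus (\ref{eq:D}) is the inequality $\Lambda\le(1+\lambda)K$. For any $A\subset V$, the Cauchy--Schwarz inequality gives
\begin{align}
\Big(\sum_{i\in A}y_i\Big)^2\le K\sum_{i\in A}\frac{\phi_i}{D_i}. \label{eq:cs}
\end{align}

{\em Step 2: Dominance for (a) and (b).} Let $s_{ij}$ be the entries of Sylvester's symmetric Hadamard matrix of order $n$. Let $\Sigma$ be this matrix with its diagonal set to zero. Its operator norm is at most $\sqrt n+1\le2\sqrt n$. With $\bar\phi=\frac1n\sum_j\phi_j\ge\frac12$, we have
\begin{align*}
\bar\phi-D_i=\frac{\phi_i+p_i(\Sigma\psi)_i}{n},
\end{align*}
and so $\sum_i(\bar\phi-D_i)^2\le9$. The set $A=\{i:D_i<(1-\eta)\bar\phi\}$ therefore has at most $36/\eta^2$ elements. It follows that
\begin{gather*}
\sum_{i\in A}\frac{\phi_i}{D_i}\le\frac{72}{\eta^2\epsilon}\le\eta^2n,\qquad\sum_{i\notin A}y_i^2\le3K,\\
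\sum_{i\in V}\frac{\phi_i}{D_i}\le\frac n{1-\eta}+\eta^2n\le(1+2\eta)n.
\end{gather*}
Bound the terms $s_{ij}z_iz_j$ with $i,j\notin A$ using the norm of $\Sigma$, and bound the others by $y_iy_j$. With (\ref{eq:cs}), this gives
\begin{align*}
\Lambda&\le\frac{\|y\|_1^2}n+\frac{2\|y\|_1}n\sum_{i\in A}y_i+\frac2{\sqrt n}\sum_{i\notin A}y_i^2\\
&\le\Big(1+2\eta+2\eta\sqrt{1+2\eta}+\frac6{\sqrt n}\Big)K\le(1+6\eta)K.
\end{align*}
Hence $F_0$ satisfies (\ref{eq:D}).

{\em Step 3: Dominance for (c).} Take all $s_{ij}=-1$. Adding the nonnegative terms with $i=j$ shows that $\Lambda\le\|y\|_1^2/n$. Let $A$ be either $\{i:x_i\ge0\}$ or its complement. Then $p_i\psi_j\ge0$ for $i,j\in A$, so
\begin{align*}
nD_i\ge\sum_{j\in A}\phi_j-1+\epsilon(n-|A|),\quad i\in A.
\end{align*}
If $|A|\le n/2$, then $\epsilon(n-|A|)\ge1$. Otherwise $\sum_{j\in A}\phi_j\ge n/4$. In both cases $nD_i\ge(1-4/n)\sum_{j\in A}\phi_j$. Summing $\phi_i/D_i$ over the two sets and using (\ref{eq:cs}), we get
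\begin{align*}
\Lambda\le\frac{2K}{1-4/n}\le2(1+\lambda)K.
\end{align*}
This is (\ref{eq:D}) with the factor $2\lambda$. For (c) we therefore carry out the construction with $\lambda/2$ in place of $\lambda$, which gives the stated bound on $n$.

{\em Step 4: The runs.} For either choice of signs, extend $F_0$ to $F$ by Lemma~\ref{lem:5}. For $\sigma=\pm1$, the function $F$ has the following property.
\begin{itemize}
\item[($*$)] If $\sigma s_{ij}x_j\ge a$ for all but at most one $j\ne i$, and $\partial_iF(x)=0$, then $\sigma x_i>a$.
\end{itemize}
By evenness it suffices to check this for $\sigma=1$. Put $u_j=s_{ij}\chi(x_j)$. Then
\begin{align*}
n\,\partial_iF(a;x)=\sum_{j\ne i}\big[|\phi'(a)|\phi(u_j)-\psi'(a)\psi(u_j)\big].
\end{align*}
By (\ref{eq:bds}), a term with $u_j\ge a$ is at most
\begin{align*}
\psi'(a)(\phi-\psi)(u_j)-\phi(u_j)\le2\epsilon N-\tfrac12=-\tfrac14,
\end{align*}
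and any term is at most $2N$. Since $(n-2)/4>2N$, we get $\partial_iF(a;x)<0$. Convexity in $x_i$ proves ($*$).

Now let $x$ be any minimiser of (\ref{eq:tree}). By (\ref{eq:loc}), property ($*$) can be used at each free node, with its parent as the exceptional neighbour.

For (b) and (c), let $\tau_{ui}(t)=t$ if $s_{ui}=-1$, and $\tau_{ui}(t)=t-1$ if $s_{ui}=1$. In case (c) this schedule is synchronous. Use the one-point messages with $Y=\{a\}$ at time $0$ and $Y=\{-a\}$ at time $-1$. We claim that $(-1)^kx_v\ge a$ for every node $v$ with stamp $k$, and that the inequality is strict if $v$ is free. The claim holds on the boundary. If it holds for the children $v'$ of a free node $v$ with stamp $k$, then the schedule gives $(-1)^ks_{vv'}x_{v'}\ge a$, and ($*$) gives the claim for $v$. At the root we obtain (\ref{eq:fail}).

For (a), use the synchronous schedule with $Y=\{-a,a\}$ and $c=0$. Let $v'$ be a child of $v$. Reversing the signs of $v'$ and all its descendants changes (\ref{eq:tree}) only through the edge $\{v,v'\}$. By (\ref{eq:F0}) and minimality, $s_{vv'}x_vx_{v'}\ge0$.

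Suppose that $v$ is free and that all its children have modulus at least $a$. If $x_v\ne0$, then ($*$) applies with $\sigma=\sgn(x_v)$ and gives $|x_v|>a$. If $x_v=0$, the sign reversals cost nothing, so we can pass to a minimiser with $s_{vv'}x_{v'}\ge a$ for all children $v'$. This contradicts ($*$). Induction from the boundary to the root proves (\ref{eq:fail}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:3}}

\begin{IEEEproof}
Let $K=32/\lambda^2$ and $r_\star=\int_0^1e^{Ku}\sqrt u\,du$. Define $q:(-\infty,r_\star)\to(0,\infty)$ by
\begin{align*}
r=\int_{q(r)}^1e^{Ku}\sqrt u\,du .
\end{align*}
Then $q(0)=1$, $q'=-e^{-Kq}q^{-1/2}$ and $q''=-(K+\frac1{2q})(q')^2$. So $q$ is decreasing and $|q'|$ is increasing. As $r\uparrow r_\star$, we have $|q'(r)|q(r)\to0$, while $|q'(-r)|$ stays bounded away from zero. Choose $0<a<a'<r_\star$ with
\begin{align}
|q'(a)|q(a)<|q'(-a)| . \label{eq:qa}
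\end{align}
On $[-a',a']^3$, let $F_0(x)=-\sum_{i\ne j}q(x_i)q(-x_j)$, the sum being over ordered pairs.

Write $x_i=\sigma_i|x_i|$ with $\sigma_i=\pm1$, and put $g_i=|q'(|x_i|)|$. The Hessian of $F_0$ satisfies $|H_{ij}|\le2g_ig_j$ for $i\ne j$, and $H_{ii}\ge g_i^2k_iD_i$, where
\begin{align*}
k_i=K+\frac1{2q(|x_i|)},\qquad D_i=\sum_{j\ne i}q(-\sigma_ix_j).
\end{align*}
Of any two nodes $i,j$ of the triangle, at least one, say $j$, has the same sign as some other node. Then $D_j\ge1$. We also have $k_i\ge K$ and $D_i\ge q(|x_j|)\ge1/(2k_j)$. Hence $k_iD_ik_jD_j\ge K/2$, and
\begin{align*}
|H_{ij}|\le\sqrt{8/K}\sqrt{H_{ii}H_{jj}}=\tfrac\lambda2\sqrt{H_{ii}H_{jj}} .
\end{align*}
Each node has two neighbours, so (\ref{eq:D}) follows. Extend $F_0$ to $F$ by Lemma~\ref{lem:5}.

If $x_j\le-a$ for both $j\ne i$, then (\ref{eq:qa}) gives
\begin{align}
\partial_iF(a;x)\le2\big(|q'(a)|q(a)-|q'(-a)|\big)<0. \label{eq:jac}
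\end{align}
By (\ref{eq:jac}) and evenness, coordinate minimisation started at $a\mathbf 1$ satisfies $(-1)^tx_i^{(t)}>a$ for all $t\ge1$.

Finally, we use a double cover, as in \cite{RT}. For any pairwise separation of $F$, let
\begin{align*}
\tilde F(x,y)=\sum_i[f_i(x_i)+f_i(y_i)]+\sum_{i\ne j}f_{ij}(x_i,y_j).
\end{align*}
Its partial derivatives are $\partial_iF(x_i;y)$ and $\partial_iF(y_i;x)$. Thus the origin is a critical point, while by (\ref{eq:jac}) the radial derivative at $(a\mathbf 1,-a\mathbf 1)$ is negative. So $\tilde F$ is not convex. A convex separation would make $\tilde F$ convex. So would a constant scaling vector $w$, because the Hessian of $\tilde F$ would then be scaled diagonally dominant with the vector $(w,w)$. Hence neither exists.
\end{IEEEproof}

\section{Conclusions}\label{sec6}

The common scaling vector in the convergence theory of message-passing can be replaced by a state-dependent one, at the price of a restriction on the degree. For large $\Delta$, the critical dominance factor is $(1+o(1))/\log_2\Delta$. Below this value the algorithm converges even when no convex pairwise separation exists and coordinate minimisation fails.

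Two questions remain open. First, (\ref{eq:thr}) is sharp only asymptotically and gives nothing for $\lambda\ge1/50$, so the critical factor for small degrees is unknown. Second, for synchronous runs with one-point initial messages, we have placed the critical degree only between $2^{(1-o(1))/\lambda}$ and $4^{(1+o(1))/\lambda}$.

\end{document}
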